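# CONTACT ARCS AND POLYLOGARITHMIC COMPLEXITY FOR A CLASS OF PLANAR STATE-CONSTRAINED BOUNDARY CONTROL PROBLEMS WITH ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic Neumann control of $-\Delta y+c_0y=0$ with pointwise state constraints is studied in a planar Lipschitz domain with piecewise analytic boundary. The data are analytic and satisfy a Slater condition. In addition, either the bounds obey a sign condition near the boundary, as all constant bounds $y_a\le 0\le y_b$ do, or the interior active set stays away from the boundary. It is shown that, away from the vertices, the active part of the boundary is a locally finite union of arcs and points. The solution is described to accuracy $\varepsilon$ by $O(|\log\varepsilon|^4)$ parameters. It can be computed to this accuracy with a number of real arithmetic operations that is polynomial in $|\log \varepsilon|$. Neither strict complementarity nor genericity of the data is required.

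**Key words.** Boundary control, state constraints, active set, analytic regularity, exponential convergence, complexity.

**AMS subject classifications.** 49K20, 49N60, 35R35, 65K10, 65Y20.

## 1. Introduction

This paper is concerned with the structure of the solution, and with the cost of computing it, for the problem

$$(P)\qquad \text{minimize }\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Gamma u^2\,ds$$

subject to

$$Ay:=-\Delta y+c_0y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\qquad y_a\le y\le y_b\ \text{ in }\Omega .$$

Here $\Omega\subset\mathbb R^2$ and $\alpha>0$. We write $\bar u$ and $\bar y$ for the optimal control and state.

The multipliers of $(P)$ are in general only measures [5]. Tröltzsch and Yousept [22] avoid them by seeking the control in the range of the adjoint control-to-state operator and adding a Lavrentiev term. They prove convergence, and they observe numerically that the problem becomes harder as the regularization is removed. Their approach raises two questions. In how small a class can the control be sought? And is high accuracy intrinsically expensive?

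The available error estimates for state-constrained problems are algebraic in the number of unknowns. We refer to Krumbiegel, Meyer and Rösch [16] for Neumann control, to Gong and Tan [13] for controls in the energy space, and to [3, 6] for distributed control. Such estimates lead to a cost that is a power of $1/\varepsilon$. For Neumann control with *control* constraints, Wachsmuth and Wurst [24] obtained exponential convergence of $hp$ elements under the hypothesis that there are finitely many switching points. Structural results on state constraint multipliers, such as [1], also start from hypotheses on the shape of the active set.

We work with analytic data under Assumption 2.1 below. It consists of a Slater condition and a condition that makes the constraint redundant at interior points close to $\Gamma$. For constant bounds $y_a<0<y_b$, it holds for every analytic $y_d$ and every $\alpha>0$. Under this assumption we prove three results.

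1. The active part of $\Gamma$ consists of arcs and points that can accumulate only at vertices. If $\Gamma$ is analytic, there are finitely many of them (Theorem 3.3).
2. The trace of $\bar y$ is approximated in $H^1(\Gamma)$ to accuracy $\varepsilon$ by a piecewise polynomial with $O(|\log\varepsilon|^4)$ coefficients. This determines $\bar u$ in $L^2(\Gamma)$ to the same order (Theorem 4.2).
3. There is an algorithm that computes $\bar u$ to accuracy $\varepsilon$ in $O(|\log\varepsilon|^C)$ real arithmetic operations. It needs no information on the number or position of the arcs (Theorem 5.4).

The constants in the last two statements are uniform. They do not deteriorate when arcs appear, merge or become degenerate.

The main idea is as follows. On $\Gamma$, the slack $w=y_b-\bar y$ solves a one-dimensional obstacle problem with a force $F$, and $F$ has a zero in every gap of the active set. This force depends nonlocally on $w$ and is in general not analytic. However, it has an extension to the complex plane with

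$$|\bar\partial F(x+it)|\le C\big(|w(x)|+|w'(x)|\big).$$

We divide $F$ by a polynomial with one zero in each of $k$ gaps and apply the Cauchy–Pompeiu formula. The area term can be absorbed, because $w$ and $w'$ vanish at *both* ends of every gap. It follows that $k$ gaps in a short arc force $w=O(2^{-k})$ on that arc.

Finiteness theorems for analytic data are classical for the planar thin obstacle problem (Lewy [17]) and for equilibrium measures (Deift, Kriecherbauer and McLaughlin [9]). Extensions with a controlled $\bar\partial$-derivative are due to Dyn'kin [11], and polynomial weights were used to count zeros by Donnelly and Fefferman [10]. Our algorithm follows the principle of iteration with coarsening of Cohen, Dahmen and DeVore [7]; see [4] for its $hp$ form. To our knowledge, none of the three statements above was known for $(P)$.

All results are two-dimensional. If the sign condition fails and interior contact points accumulate at $\Gamma$, we make no claim on approximation or cost. The exponent in the third result is large, and the algorithm is meant as a complexity bound rather than as a practical code.

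Section 2 fixes the setting and reduces $(P)$ to the boundary. Sections 3, 4 and 5 prove the three results in turn.

## 2. General assumptions and notation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Its boundary $\Gamma$ is a finite union of compact regular arcs, called *edges*, which are analytic up to and including their end points and meet only there. By $V$ we denote the finite, possibly empty, set of *vertices*, where $\Gamma$ is not analytic. Primes denote derivatives with respect to arc length. For a closed set $\Sigma\subset\Gamma$ we put $d_\Sigma=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$.

The functions $c_0,y_d,y_a,y_b$ are real at real points. They are holomorphic and bounded by $R$ on a fixed neighborhood $\mathcal U\subset\mathbb C^2$ of $\bar\Omega$. We assume $c_0\ge0$ and $c_0\not\equiv0$ in $\Omega$. The control-to-state map is $G:L^2(\Gamma)\to H^1(\Omega)\cap C(\bar\Omega)$.

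**Assumption 2.1.** *There is a control $u_0$ with $\|u_0\|_{L^2(\Gamma)}\le R$ and $y_a+1/R\le Gu_0\le y_b-1/R$. Moreover, there is a set $K\subset\Omega$, which is a finite and possibly empty union of closed squares with disjoint interiors, such that one of the following holds:*

*(a) $Ay_a\le0\le Ay_b$ in $\Omega\setminus K$;*

*(b) $y_a<\bar y<y_b$ in $\Omega\setminus K$.*

Condition (a) concerns only the bounds. It holds with $K=\emptyset$ for constants $y_a\le0\le y_b$, and with a suitable $K$ whenever $Ay_a<0<Ay_b$ on $\Gamma$. Condition (b) allows bounds of any sign. In both cases the multiplier may contain Dirac masses in $K$. Nothing is assumed about the active set on $\Gamma$.

The positive constants $c,C,c_1,\dots$ depend only on $\Omega,c_0,\alpha,K,\mathcal U$ and $R$.

### 2.1. Standard results

Let $Ef$ solve $Ay=0$ with $y|_\Gamma=f$, and put $\Lambda f=\partial_nEf$. Let $a(\cdot,\cdot)$ be the bilinear form of $A$. The maximum principle gives $|Ef|\le\max_\Gamma|f|$. We use two facts from elliptic theory.

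**(S1)** There is $\sigma\in(0,\frac12)$ such that $\Lambda:H^{1+s}(\Gamma)\to H^s(\Gamma)$ is an isomorphism for $-1\le s\le\sigma$. This follows by duality and interpolation from the $H^{3/2+\sigma}$-regularity of the Dirichlet and Neumann problems in corner domains [8, 14]. Moreover, $E$ is bounded from $L^2(\Gamma)$ to $L^2(\Omega)$ and from $H^1(\Gamma)$ to $H^{3/2}(\Omega)$.

**(S2)** Let $U$ solve a system $\Delta U=BU+g$ in a disc of radius $\ell\le c$. Alternatively, let it solve the system on one side of an analytic arc through the center, with a Dirichlet condition or a condition $\partial_nU=B_1U$ on the arc. Let the coefficients be bounded and holomorphic in a fixed complex neighborhood. Suppose that $\|U\|_{L^2}\le M$, and that $g$ and the Dirichlet data are holomorphic and bounded by $M$ in a complex ball of radius $\ell$. Then $U$ extends holomorphically to a complex ball of radius $c\ell$, where it is bounded by $CM\ell^{-C}$.

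This is the analytic regularity theorem [20, Chapter 6] after rescaling. Traces of $L^2$ solutions and of their derivatives are understood as distributions [18].

### 2.2. Auxiliary problem

Choose an end point $x_i$ of an edge on each component of $\Gamma$. We equip $H=H^1(\Gamma)$ with the Hilbert norm

$$\|f\|_H^2=\int_\Gamma|f'|^2\,ds+\sum_if(x_i)^2 .$$

For a signed measure $\rho$ on $K$, set

$$j(f)=\tfrac12\|Ef-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|\Lambda f\|_{L^2(\Gamma)}^2,\qquad j_\rho(f)=j(f)+\int_KEf\,d\rho .$$

By (S1), $j_\rho$ is a bounded and strongly convex quadratic functional on $H$. Let $f_\rho$ be the solution of

$$(P_\rho)\qquad\text{minimize } j_\rho(f)\ \text{ over }\ \mathcal C=\{f\in H:\ y_a\le f\le y_b\text{ on }\Gamma\}.$$

We write $\bar f=\bar y|_\Gamma$ and $f_0=Gu_0|_\Gamma$.

**Lemma 2.2.** *There is a measure $\bar\rho$ on $K$ with $\|\bar\rho\|\le C_0$ and $\bar f=f_{\bar\rho}$. Its positive and negative parts are carried by $\{\bar y=y_b\}$ and $\{\bar y=y_a\}$, respectively.*

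*For every $\rho$ with $\|\rho\|\le2C_0$, there is a measure $\nu$ on $\Gamma$ whose positive and negative parts are carried by $\{f_\rho=y_b\}$ and $\{f_\rho=y_a\}$, such that $y=Ef_\rho$ and an adjoint state $p$ satisfy*

$$Ap=y-y_d+\rho\ \text{ in }\Omega,\qquad\partial_np=\nu,\quad p+\alpha\,\partial_ny=0\ \text{ on }\Gamma. \tag{2.1}$$

*Furthermore, $\|p\|_{L^2(\Omega)}+\|f_\rho\|_{H^{1+\sigma}(\Gamma)}\le C$.*

*Proof.* The multiplier rule [5] yields a multiplier $\mu$ for $(P)$ carried by $\Gamma\cup K$. In case (b) this is complementarity. In case (a), the maximum principle shows that the constraints on $\Gamma\cup K$ imply all others, so the rule can be applied in $C(\Gamma\cup K)$. Testing with $f_0-\bar f$ gives

$$\|\mu\|/R\le j'(\bar f)(f_0-\bar f)\le j(f_0)\le C.$$

The first assertion follows with $\bar\rho=\mu|_K$.

The same rule for $(P_\rho)$ gives (2.1), and the same test gives $\|\nu\|/R\le j(f_0)+2R\|\rho\|$. Hence $p$ is bounded in $W^{1,s}(\Omega)$ for each $s<2$, and its trace is bounded in $H^\sigma(\Gamma)$. Now apply (S1) to $\Lambda f_\rho=-p/\alpha$. ∎

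From now on, $\|\rho\|\le 2C_0$.

## 3. Structure of the active set

In this section $f=f_\rho$. Fix $x_0\in\Gamma\setminus V$, let $x$ be arc length measured from $x_0$, and put $\ell=c_1d_V(x_0)$ with a small constant $c_1$.

Since $\|f\|_H\le C$ and $y_b-y_a\ge2/R$, at most one of the two bounds is attained on $[-2\ell,2\ell]$. Changing all signs if necessary, we may assume that $y_a$ is not attained. On this interval,

$$w:=y_b-f\ge0,\qquad\nu\ge0,\qquad \operatorname{supp}\nu\subset\{w=0\}.$$

### 3.1. The equation on the boundary

**Lemma 3.1.** *For $|x|<3\ell/2$, we have $w''+\nu/\alpha=F$ in the sense of distributions, where*

$$F(x)=h(x)+\beta(x)w(x)+\int_{-2\ell}^{2\ell}\Big(k_1(x,\xi)\log|x-\xi|+k_2(x,\xi)\mathbf 1_{\xi<x}\Big)w(\xi)\,d\xi . \tag{3.1}$$

*The functions $\beta,k_1,k_2$ are holomorphic and bounded by $C$ for complex $|x|,|\xi|<4\ell$. The function $h$ is holomorphic and bounded by $C\ell^{-C}$ for $|x|<3\ell/2$. The constant $C$ does not depend on $c_1$.*

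*Proof. Step 1: flattening.* Let $\gamma$ be the arc length parametrization with $\Omega$ on its left. Extend it holomorphically in $z=x+it$. Put $\ell_1=C_1\ell$, where $C_1$ is large and $c_1$ is chosen afterwards. Then $\gamma$ maps the upper half-disc of radius $\ell_1$ conformally into $\Omega\setminus K$.

The factor $\kappa=|\gamma'|^2$ equals one on $t=0$. With $\beta=\kappa\,(c_0\circ\gamma)$, the state equation and (2.1) become

$$\Delta y=\beta y,\qquad\Delta p=\beta p-\kappa(y-y_d),\qquad\text{with}\quad p=\alpha y_t,\ \ p_t=-\nu\ \text{ on }t=0 .$$

The function $q=y_t-p/\alpha$ vanishes on $t=0$ and satisfies

$$\Delta q=\beta q+(\beta_t+\kappa/\alpha)y-\kappa y_d/\alpha .$$

On $t=0$ we have $q_t=y_{tt}+\nu/\alpha=-f''+\beta f+\nu/\alpha$. Hence

$$w''+\nu/\alpha=(y_b''-\beta y_b)+\beta w+q_t(\cdot,0). \tag{3.2}$$

It remains to represent $q_t(\cdot,0)$. Note that $U=(y,q)$ solves $\Delta U=BU+g$ with real analytic $B$ and $g$.

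*Step 2: a particular solution.* We use Vekua's construction [23]. Regard $B$ as a holomorphic function of $z$ and $\zeta=\bar z$. Successive approximation gives a bounded holomorphic solution, in a fixed polydisc, of

$$Z(z,\zeta,\tau)=\frac14\int_0^\zeta B(\tau,\eta)\,d\eta+\frac14\int_\tau^z\!\!\int_0^\zeta B(s,\eta)Z(s,\eta,\tau)\,d\eta\,ds .$$

Differentiation shows that, for every holomorphic $\Phi$, the function

$$U^1(z)=\operatorname{Re}\Big[\Phi(z)+\int_0^zZ(z,\bar z,\tau)\Phi(\tau)\,d\tau\Big]$$

solves $\Delta U^1=BU^1$.

Let $\chi$ be a smooth cut-off function supported in $(-\ell_1,\ell_1)$ and equal to one on $[-\ell_1/2,\ell_1/2]$. Put

$$\psi(z)=\frac1{\pi i}\int\frac{(\chi w)(\xi)}{\xi-z}\,d\xi,\qquad\Psi=(-\psi,0).$$

Since $\chi w\in H^1$, the function $\psi$ is continuous for $t\ge0$ and bounded by $C\ell^{-C}$. Its boundary value is $\chi w+i\mathcal H(\chi w)$, where $\mathcal H$ is the Hilbert transform.

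Determine $\Phi$ in the upper half-disc from the Volterra equation

$$\Phi(z)+\int_0^zZ(z,z,\tau)\Phi(\tau)\,d\tau=\Psi(z).$$

Its resolvent kernel is bounded and holomorphic. Since $\bar z-z=-2it$, we obtain

$$U^1=\operatorname{Re}\Psi+t\operatorname{Re}\int_0^zZ_1(z,\bar z,\tau)\Psi(\tau)\,d\tau$$

with a bounded holomorphic kernel $Z_1$. Thus $U^1=(y^1,q^1)$ has the boundary values $(-\chi w,0)$. As the second component of $\Psi$ is zero,

$$q_t^1(x,0)=\int_0^xL_1(x,\tau)(\chi w)(\tau)\,d\tau+\int_0^xL_2(x,\tau)\mathcal H(\chi w)(\tau)\,d\tau \tag{3.3}$$

with bounded holomorphic $L_1,L_2$.

*Step 3: conclusion.* The difference $U-U^1$ has the analytic Dirichlet data $(y_b,0)$ for $|x|<\ell_1/2$. If $C_1$ is large, (S2) shows that $q_t-q_t^1$ can be included in $h$.

In the last term of (3.3), exchange the integrations and use

$$\mathrm{p.v.}\!\int_0^x\frac{L_2(x,\tau)}{\tau-\xi}\,d\tau=L_2(x,\xi)\big(\log|x-\xi|-\log|\xi|\big)+\int_0^x\frac{L_2(x,\tau)-L_2(x,\xi)}{\tau-\xi}\,d\tau .$$

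Only the term with $\log|x-\xi|$ fails to be holomorphic in $x$. Its part with $|\xi|>2\ell$ is holomorphic for $|x|<2\ell$. In the first term of (3.3), moving the lower limit to $-2\ell$ adds a holomorphic function. Together with (3.2), this proves (3.1). ∎

### 3.2. Counting the gaps

A *gap* is an open interval on which $w>0$ and at both of whose end points $w=0$. Put $I_0=I_0(x_0)=[-\ell/8,\ell/8]$.

**Lemma 3.2.** *Let $c_1$ be sufficiently small. If $I_0$ contains at least $k\ge1$ gaps, then*

$$\max_{I_0}|w'|\le C\ell^{-C}2^{-k}.$$

*Proof.* The function $F$ is Hölder continuous and $w''\le F$, so $w$ is semiconcave. At a zero, which is a minimum, $w$ is therefore differentiable with $w'=0$.

On a gap we have $w''=F$, and $w'$ vanishes at both ends. Hence $F$ has a zero in each gap. Choose such zeros $z_1,\dots,z_k\in I_0$ in $k$ different gaps, and set

$$P(z)=\prod_{i=1}^k\frac{2(z-z_i)}{\ell},\qquad X=\int_{-\ell}^{\ell}\Big|\frac FP\Big|\,dx<\infty .$$

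Then $|P|\le2^{-k}$ on $I_0$, and $|P|\ge1$ on the circle $|z|=\ell$.

*Step 1: extension of $F$.* For $z=x+it$ with $|z|\le\ell$, define

$$\begin{aligned}\tilde F(z)={}&h(z)+\beta(z)w(x)+\int_{-2\ell}^x\big(k_1(z,\xi)\operatorname{Log}(z-\xi)+k_2(z,\xi)\big)w(\xi)\,d\xi\\&+\int_x^{2\ell}k_1(z,\xi)\operatorname{Log}(\xi-z)\,w(\xi)\,d\xi ,\end{aligned}$$

where $\operatorname{Log}$ is the principal branch. This function is continuous, is bounded by $C\ell^{-C}$, and equals $F$ for $t=0$.

For fixed $\xi$, the kernel is holomorphic off the vertical line $\operatorname{Re}z=\xi$. Its jump across that line is $i\pi\operatorname{sgn}(t)k_1+k_2$. Therefore

$$2\bar\partial\tilde F=\beta(z)w'(x)+\big(i\pi\operatorname{sgn}(t)k_1(z,x)+k_2(z,x)\big)w(x),$$

and so $|\bar\partial\tilde F(z)|\le C(|w(x)|+|w'(x)|)$.

*Step 2: the Cauchy–Pompeiu formula.* Apply this formula to $\tilde F/P$ in the disc $|z|<\ell$. The simple zeros of $P$ contribute no residues, because $\tilde F(z_i)=0$.

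Integrate the formula over real points of $(-\ell,\ell)$, using

$$\int_{-\ell}^\ell\frac{ds}{|z-s|}\le\lambda(t):=2\log\frac{5\ell}{|t|}\qquad(|z|\le\ell).$$

We obtain

$$X\le C\ell^{-C}+C\iint_{|z|<\ell}\frac{|w(x)|+|w'(x)|}{|P(x+it)|}\,\lambda(t)\,dx\,dt. \tag{3.4}$$

*Step 3: absorption.* The integrand in (3.4) vanishes where $w(x)=0$. Let $I$ be a component of $\{w>0\}\cap(-\ell,\ell)$, and put $X_I=\int_I|F/P|\,dx$.

Write $P=\omega_IP_I$, where $\omega_I(z)=z-z_i$ if $I$ contains a node $z_i$, and $\omega_I=\ell$ otherwise. All zeros of $P_I$ are real and lie outside $I$. Hence $|P_I(x+it)|\ge|P_I(x)|$, and $\log|P_I|$ is concave on $I$.

By this concavity, for each $x\in I$ there is an end point $e$ of $I$ such that $|P_I|\le|P_I(x)|$ between $e$ and $x$. If $I$ reaches $\pm\ell$, then all nodes lie beyond its other end point, and we can take that one as $e$. In every case $w(e)=w'(e)=0$.

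Integrating $w''=F$ from $e$ and using $|\omega_I|\le2\ell$, we find

$$|w(x)|+|w'(x)|\le C\Big|\int_e^x|F|\,ds\Big|\le C\ell\,|P_I(x)|\,X_I .$$

The part of the double integral in (3.4) with $x\in I$ is thus at most

$$C\ell X_I\iint_{|z|<\ell}\frac{\lambda(t)}{|\omega_I(z)|}\,dx\,dt\le C\ell X_I\int_{-\ell}^\ell\lambda(t)^2\,dt\le C\ell^2X_I .$$

Summation over $I$ gives $X\le C\ell^{-C}+C\ell^2X$. For small $c_1$, it follows that $X\le C\ell^{-C}$. Consequently

$$\int_{I_0}|F|\,dx\le C\ell^{-C}2^{-k}.$$

The assertion follows by integrating $w''=F$ from the nearest zero of $w$ in $I_0$. ∎

Let $\mathcal A=\{x\in\Gamma:\ f(x)\in\{y_a(x),y_b(x)\}\}$. The points of its relative boundary $\mathcal J$ in $\Gamma$ are called *junction points*.

**Theorem 3.3 (Structure of the solution).** *Let Assumption 2.1 hold, and let $f=\bar f$ or, more generally, $f=f_\rho$.*

*(i) The set $\mathcal J$ has no accumulation point outside $V$. If $\Gamma$ is analytic, then $\mathcal A$ is a finite union of points, closed arcs and components of $\Gamma$.*

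*(ii) Put $d=d_{V\cup\mathcal J}$. About each $x\in\Gamma\setminus(V\cup\mathcal J)$, the trace $f$ and the control $\Lambda f$ extend holomorphically to a disc of radius $c\,d(x)$, where they are bounded by $C\,d(x)^{-C}$.*

*(iii) On $\Gamma\setminus V$, the multiplier $\nu$ has a locally bounded density, which is analytic off $\mathcal J$.*

*Proof.* (i) If some $I_0(x_0)$ contained infinitely many gaps, Lemma 3.2 would give $w'=0$ on it. This is impossible on a gap.

(ii) Consider an arc that avoids $V\cup\mathcal J$. If it is active, $y$ has analytic Dirichlet data there. Otherwise $\nu=0$ on it, and $(y,p)$ satisfies $\partial_ny=-p/\alpha$ and $\partial_np=0$. In both cases (S2) applies.

(iii) Locally, $w'$ is Lipschitz, and $\nu=\alpha F\mathbf 1_{\{w=0\}}\,dx$. In the interior of an active arc, $p=-\alpha\Lambda f$ has analytic boundary values. Hence $\nu=\partial_np$ is analytic there. ∎

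*Remark 3.4.* Smooth data would not suffice. Let $\Gamma$ be analytic, and take $y_d=0$, $y_a=-1$ and $y_b=E\varphi$ with a smooth $\varphi\ge0$. Then $\bar u=0$, and $\mathcal A=\{\varphi=0\}$ can be any closed subset of $\Gamma$.

## 4. Exponential approximation

Theorem 3.3 gives no bound on the number of junction points. Lemma 3.2 shows, however, that only a few of them matter at a given accuracy.

A *dyadic partition* $\mathcal T$ of $\Gamma$ arises from the edges by repeated bisection. Let $U(\mathcal T,r)$ be the space of possibly discontinuous piecewise polynomials of degree at most $r$ in arc length. Put

$$W(\mathcal T,r)=\{g\in H:\ g'\in U(\mathcal T,r)\}.$$

The $L^2$-projection onto $U(\mathcal T,r)$ preserves the mean on each interval. Therefore

$$\operatorname{dist}_H\big(g,W(\mathcal T,r)\big)=\operatorname{dist}_{L^2}\big(g',U(\mathcal T,r)\big)\qquad(g\in H). \tag{4.1}$$

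Let $\Sigma\supset V$ be a finite subset of $\Gamma$. We call $g$ *$(\Sigma,M)$-analytic* if $\|g\|_{H^\sigma(\Gamma)}\le M$ and if, about each $x\notin\Sigma$, it extends holomorphically to a disc of radius $c\,d_\Sigma(x)$ with the bound $Md_\Sigma(x)^{-C}$.

An interval $I$ is *resolved* if $|I|\le c_2\min_Id_\Sigma$, where $c_2$ is small compared with $c$. We construct $\mathcal T(\Sigma,L)$ by bisecting every interval that is unresolved and longer than $2^{-L}$. At most $C(1+\#\Sigma)$ intervals are bisected on each level, so

$$\#\mathcal T(\Sigma,L)\le C(1+\#\Sigma)L. \tag{4.2}$$

**Lemma 4.1.** *If $g$ is $(\Sigma,M)$-analytic, then*

$$\operatorname{dist}_{L^2}\big(g,U(\mathcal T(\Sigma,L),CL)\big)\le CM(1+\#\Sigma)2^{-\sigma L}.$$

*Proof.* On a resolved interval we have $d_\Sigma\ge c2^{-L}$. A Taylor polynomial of degree $CL$ therefore has an error of at most $M2^{-L}$ there.

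The union $S$ of the remaining intervals has length at most $C(1+\#\Sigma)2^{-L}$. On $S$ we approximate by zero. The Sobolev embedding gives $\|g\|_{L^2(S)}\le C|S|^\sigma\|g\|_{H^\sigma(\Gamma)}$. ∎

**Theorem 4.2 (Uniform exponential approximation).** *Let Assumption 2.1 hold. Let $0<\varepsilon<1/4$ and $n=\lceil\log(1/\varepsilon)\rceil$. For $f=\bar f$, and for every $f=f_\rho$, there are a dyadic partition $\mathcal T$ and a function $g\in W(\mathcal T,r)$ with*

$$\#\mathcal T\le Cn^3,\qquad r\le Cn,\qquad\|f-g\|_H+\|\Lambda f-\Lambda g\|_{L^2(\Gamma)}\le\varepsilon .$$

*If $\Gamma$ is analytic, one can take $\#\mathcal T\le Cn\min\{n,1+\#\mathcal J\}$.*

*Proof.* Cover $\{x\in\Gamma: d_V(x)\ge2^{-L}\}$ by $O(L)$ intervals $I_0(x_0)$ centered in this set. If $V=\emptyset$, then $O(1)$ intervals suffice. Choose $k=CL$ so large that the bound in Lemma 3.2 is at most $2^{-L}$ for all of them.

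Call one of these intervals *crowded* if it contains at least $k$ gaps. On a crowded interval, $f'$ differs from $y_a'$ or from $y_b'$ by at most $2^{-L}$. Each of the other intervals contains $O(L)$ junction points.

Let $\Sigma$ consist of $V$, the end points of all covering intervals, and the junction points in those that are not crowded. Then $\#\Sigma\le CL^2$, and $\#\Sigma\le CL$ if $V=\emptyset$.

A resolved interval of $\mathcal T(\Sigma,L)$ that meets a covering interval is contained in it. There $f'$ is within $C2^{-L}$ of a polynomial of degree $CL$. In the crowded case this follows from the analyticity of the bounds, and otherwise from Theorem 3.3(ii).

All other intervals have total length at most $CL^22^{-L}$. On them we use $\|f'\|_{H^\sigma}\le C$, as in Lemma 4.1. By (4.1), the error in $H$ is at most $CL^22^{-\sigma L}$. Now choose $L=Cn$, and apply (4.2) and (S1).

If $\Gamma$ is analytic, we may instead apply Lemma 4.1 to $f'$ with $\Sigma=\mathcal J$. This gives the remaining bound. ∎

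In terms of the number $D$ of coefficients, the error is at most $C\exp(-cD^{1/4})$. For analytic $\Gamma$, the exponent $1/4$ improves to $1/3$. It improves further to $1/2$ if the constants may depend on $\#\mathcal J$.

## 5. Adaptive algorithm

The partition in Theorem 4.2 depends on the unknown solution. We now show that an equally good one can be found cheaply.

We count arithmetic operations and comparisons of real numbers. We also count evaluations, at real points, of $c_0,y_d,y_a,y_b$ and of the arc length parametrizations of the edges. The algorithm may depend on $\Omega,c_0,\alpha,K,\mathcal U$ and $R$. Two known tools are used.

**(T1) Convex minimization** [15, Chapter 4]. Let a convex body in $\mathbb R^d$ contain a known ball of radius $e^{-m}$ and lie in the ball of radius $e^m$ about the origin. Let $\varphi$ be convex on it, with $|\varphi|\le e^m$. The ellipsoid method finds a point of the body whose value is within $e^{-m}$ of the minimum. It needs $(d+m)^C$ operations, membership tests, and evaluations of $\varphi$ to accuracy $\exp(-(d+m)^C)$.

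**(T2) Tree approximation** [2]. Let $e(I)\ge0$ be defined on the dyadic subintervals of an edge. Assume $e(I)\ge e(I_1)+e(I_2)$ for the two halves of $I$. With $O(N)$ evaluations of $e$ and $O(N^2)$ further operations, one finds a dyadic partition into at most $2N$ intervals whose total error $\sum e(I)$ is at most twice the smallest total error possible with $N$ intervals.

A piecewise polynomial on $\Gamma$ has *size at most $m$* if it has at most $m$ pieces, each of degree at most $m$ and of length at least $e^{-m}$. The end points of the edges always count as breakpoints, and $m$ is taken sufficiently large.

### 5.1. The gradient and the projection

**Lemma 5.1.** *Let $f\in H$ have size at most $m$, with $\|f\|_H\le C$. Let $\rho$ consist of at most $m$ point masses. With $m^C$ operations, one can compute $Ef\in H^1(\Omega)$, $\Lambda f\in L^2(\Gamma)$, $j_\rho(f)$ and $\nabla j_\rho(f)\in H$, each to accuracy $e^{-m}$. The approximations of $\Lambda f$ and $\nabla j_\rho(f)$ are piecewise polynomials of size at most $m^C$.*

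*Proof.* Let $\Sigma$ be the set of breakpoints of $f$. Inverse inequalities for polynomials show that $f$ and $f'$ are $(\Sigma,e^{Cm})$-analytic. Let $L$ be a sufficiently large multiple of $m$.

*Step 1: the state.* We use a partition of unity method [19]. For $0\le i\le L$, let $\chi_i$ be the sum of those quadratic tensor B-splines of mesh size $c2^{-i}$ whose support contains a point at distance at least $2^{-i}$ from $\Sigma$. Put $\chi_{-1}=0$ and $\chi_{L+1}=1$.

The products of $\chi_i-\chi_{i-1}$ with the B-splines of level $i$, for $0\le i\le L+1$, form a $C^1$ partition of unity. It has bounded overlap, and $O(mL)$ of its members meet $\Omega$. Let $Y$ be spanned by the products of these members with scaled monomials of degree at most $CL$.

On the supports of level $i\le L$, approximate $y=Ef$ by Taylor polynomials, using (S2). On the last level, use mean values of an extension of $y\in H^{3/2}(\Omega)\subset W^{1,4}(\Omega)$, together with Poincaré's inequality. This gives an element of $Y$ with coefficients at most $e^{CL}$ and with $H^1$-error at most $\delta:=e^{Cm}2^{-L/2}$.

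For $v\in Y$ and $v_1=v-y$, Green's formula yields

$$a(v,v)+\delta^{-1}\|v-f\|^2_{L^2(\Gamma)}=\text{const}+a(v_1,v_1)+\delta^{-1}\|v_1+\delta\Lambda f\|^2_{L^2(\Gamma)} .$$

Hence the minimizer of the left-hand side over $Y$ has $H^1$-error $O(\sqrt\delta)$. This remains true if we add $e^{-C'L}$ times the squared norm of the coefficient vector, with $C'$ large. The resulting linear system has dimension at most $m^C$, and its entries are needed only to accuracy $e^{-C''L}$.

To compute these entries, replace the analytic data by $C^1$ piecewise polynomials of degree $O(L)$. Turn the domain integrals into boundary integrals by the divergence theorem. The integrands are then piecewise polynomials with Lipschitz constants at most $e^{CL}$. Replace the parametrizations by polynomials of degree $O(L)$, locate the crossings with the grid lines, and integrate exactly. All this takes $m^C$ operations.

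Point values of $y$ on $K$ are obtained as means over exponentially small squares, since $y$ is Lipschitz near $K$. Any higher accuracy $\exp(-m^C)$ is obtained by enlarging $m$.

*Step 2: the control.* For a continuous piecewise polynomial $\psi$, Step 1 computes

$$(\Lambda f,\psi)_{L^2(\Gamma)}=a(Ef,E\psi).$$

A discontinuous $\psi$ is first multiplied by a trapezoidal cut-off function with exponentially short ramps. We can thus compute the $L^2$-projection $u_h$ of $\Lambda f$ onto $U(\mathcal T(\Sigma,L),CL)$.

By (S1) and (S2), $\Lambda f$ is $(\Sigma,e^{Cm})$-analytic. Lemma 4.1 gives $\|u_h-\Lambda f\|_{L^2(\Gamma)}\le e^{-2m}$. This also provides $j_\rho(f)$.

*Step 3: the gradient.* Let $z$ solve $Az=Ef-y_d+\rho$ with $z|_\Gamma=0$. The gradient $g=\nabla j_\rho(f)$ satisfies

$$-g''+\sum_ig(x_i)\delta_{x_i}=\alpha\Lambda(\Lambda f)-\partial_nz .$$

By (S1), the right-hand side has norm at most $e^{Cm}$ in $H^{\sigma-1}(\Gamma)$. Applying (S2) to $E\Lambda f$ and to $z$, we see that $g'$ is $(\Sigma,e^{Cm})$-analytic.

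By Lemma 4.1 and (4.1), $g$ is within $e^{-2m}$ of its orthogonal projection onto $W(\mathcal T(\Sigma,L),CL)$. That projection is determined by the numbers

$$\alpha(\Lambda f,\Lambda\varphi)_{L^2(\Gamma)}+(Ef-y_d,E\varphi)_{L^2(\Omega)}+\int_KE\varphi\,d\rho ,$$

where $\varphi$ runs through an orthonormal basis. We replace $\Lambda f$ by $u_h$ and compute them by Steps 1 and 2. ∎

Let $\Pi$ be the projection of $H$ onto $\mathcal C$.

**Lemma 5.2.** *Let $g\in H$ have size at most $m$, with $\|g\|_H\le C$. With $m^C$ operations, one can compute a piecewise polynomial of size at most $m^C$ that is within $e^{-m}$ of $\Pi g$ in $H$.*

*Proof.* Replace $y_a,y_b$ on $\Gamma$ by continuous piecewise polynomials of degree $Cm$, with error $e^{-4m}$ in $W^{1,\infty}$. Convex combinations with the mean of the two bounds show that bounded parts of the old and the new admissible set are within $Ce^{-4m}$ of the other set. Hence the projection changes by at most $Ce^{-2m}$.

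With the new bounds, put $b_-=y_a-g$ and $b_+=y_b-g$, so that $b_+-b_-\ge s:=1/R$. We have to minimize $\|v\|_H^2$ subject to $b_-\le v\le b_+$.

Subdivide $\Gamma$ at the breakpoints and at the sign changes of $b_\pm''$. Add boundedly many further points so that $b_-$, $b_+$ and the minimizer oscillate by at most $s/4$ on each interval. This is possible because all three are bounded in $H$.

Consider nodal values that lie between the bounds and whose neighboring differences are at most $s/2$. They form a polytope. It contains the nodal values of the minimizer, and a ball of fixed radius about those of $(b_-+b_+)/2$.

For given nodal values, the admissible function of least energy on an interval is explicit. It is the chord if the chord is admissible. Suppose that the chord falls below $b_-$. Then $b_-$ is concave on the interval. The minimizer under the lower bound alone consists of a tangent from the left end, an arc of $b_-$, and a tangent to the right end. It is at most $\max b_-+s/2\le\min b_-+3s/4$, so it also satisfies the upper bound. The case where the chord exceeds $b_+$ is symmetric.

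The least energy is a convex function of the nodal values, and we minimize it by (T1). By strong convexity, an energy error $\eta$ causes an error of at most $\sqrt\eta$ in $H$.

Sign changes and points of tangency are zeros of polynomials. They are located by Sturm sequences and bisection, and rounded to grids of mesh size $\exp(-m^C)$. Since $b_\pm$ and their first two derivatives are piecewise bounded by $e^{Cm}$, this changes the result by less than $e^{-2m}$. ∎

### 5.2. Solution of the auxiliary problem

Choose $\tau>0$ so that

$$T(g)=\Pi\big(g-\tau\nabla j_\rho(g)\big)$$

is a contraction of $H$ with a factor $\theta<1$. Both numbers are independent of $\rho$, and the fixed point is $f_\rho$. Fix $k_0$ with $\theta^{k_0}\le1/6$.

Each application of $T$ may raise the size of the iterate to a fixed power. Theorem 4.2 allows us to undo this growth. For a given $\varepsilon$, let $n$, $N=Cn^3$ and $r=Cn$ be the quantities from that theorem.

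**Algorithm 5.1.**

(i) Set $g_0=0$ and $i=0$.

(ii) Apply $T$ to $g_i$ $k_0$ times, each time to accuracy $\varepsilon$, using Lemmas 5.1 and 5.2. Call the result $\tilde g$.

(iii) On each edge, apply (T2) with the parameter $N$. Here $e(I)$ is the squared $L^2(I)$-distance of $\tilde g'$ from the polynomials of degree at most $r$. Call the resulting partition $\mathcal T$.

(iv) Let $g_{i+1}$ be the orthogonal projection of $\tilde g$ onto $W(\mathcal T,r)$, and increase $i$ by one. Stop if $i=2n$, and otherwise return to (ii).

**Lemma 5.3.** *Let $\rho$ consist of at most $m$ point masses. Algorithm 5.1 takes $(n+m)^C$ operations, and its output satisfies $\|g_{2n}-f_\rho\|_H\le C\varepsilon$.*

*Proof.* Put $e_i=\|g_i-f_\rho\|_H$ and $\tilde e=\|\tilde g-f_\rho\|_H$. Then $\tilde e\le e_i/6+k_0\varepsilon$.

By Theorem 4.2, some dyadic partition with at most $N$ intervals approximates $\tilde g$ with error at most $\tilde e+\varepsilon$. From (T2) and (4.1) we get

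$$e_{i+1}\le\tilde e+\sqrt2\,(\tilde e+\varepsilon)\le\tfrac12e_i+C\varepsilon .$$

This proves the error estimate and shows that the iterates are bounded in $H$.

Every $g_i$ has $O(N)$ pieces, of degree at most $r+1$ and of length at least $c2^{-2N}$. Its size is therefore $O(n^3)$, independently of $i$. Step (ii) uses Lemmas 5.1 and 5.2 a fixed number of times, so each round costs $(n+m)^C$ operations. ∎

### 5.3. Interior constraints

If $K=\emptyset$, Algorithm 5.1 already solves $(P)$. Otherwise we combine it with a dual problem in $O(n^2)$ variables.

**Theorem 5.4 (Polylogarithmic complexity).** *Fix $\Omega,c_0,\alpha,K,\mathcal U$ and $R$ as in Section 2. There are an algorithm and a constant $C$ with the following property. For all analytic $y_d,y_a,y_b$ as in Section 2 that satisfy Assumption 2.1, and for all $0<\varepsilon<1/4$, the algorithm returns a piecewise polynomial control $u_\varepsilon$ with*

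$$\|u_\varepsilon-\bar u\|_{L^2(\Gamma)}+\|Gu_\varepsilon-\bar y\|_{C(\bar\Omega)}\le\varepsilon$$

*after at most $C|\log\varepsilon|^C$ operations.*

*Proof.* Put $\eta=c\varepsilon^2$. Let $\mathcal P$ be the space of functions on $K$ that are polynomials of degree at most $d=Cn$ in each variable on each square. Points on common sides are assigned to one of the squares.

The functions $y_a$, $y_b$ and $Ef$, for $f\in\mathcal C$, are uniformly bounded and holomorphic near $K$. Each of them is therefore within $\eta$ of an element of $\mathcal P$ in the maximum norm. By interpolation, compute $P_a,P_b\in\mathcal P$ with

$$y_a-3\eta\le P_a\le y_a-\eta,\qquad y_b+\eta\le P_b\le y_b+3\eta .$$

Let $\Xi$ consist of the $2d\times2d$ tensor Chebyshev points of each square. The Ehlich–Zeller inequality [12] gives $\sup_K|P|\le2\max_\Xi|P|$ for $P\in\mathcal P$.

Let $\mathcal B$ be the set of measures on $\Xi$ with norm at most $2C_0$. For $\rho\in\mathcal B$, define

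$$s(\rho)=\max\Big\{\int P\,d\rho:\ P\in\mathcal P,\ P_a\le P\le P_b\text{ on }K\Big\},\qquad \mathcal D(\rho)=j_\rho(f_\rho)-s(\rho).$$

The function $\mathcal D$ is concave.

*An upper bound.* An $\eta$-approximation of $\bar y$ in $\mathcal P$ lies between $P_a$ and $P_b$. Hence $s(\rho)\ge\int\bar y\,d\rho-C\eta$. Strong convexity gives $j_\rho(f_\rho)\le j_\rho(\bar f)-c\|f_\rho-\bar f\|_H^2$. Therefore

$$\mathcal D(\rho)\le j(\bar f)-c\|f_\rho-\bar f\|_H^2+C\eta\qquad(\rho\in\mathcal B). \tag{5.1}$$

*A lower bound.* By the Hahn–Banach theorem, some $\rho^*\in\mathcal B$ agrees with $\bar\rho$ on $\mathcal P$. Then $|j_{\rho^*}-j_{\bar\rho}|\le C\eta$ on $\mathcal C$. The complementarity in Lemma 2.2 gives $s(\rho^*)\le\int\bar y\,d\bar\rho+C\eta$. Since $\bar f$ minimizes $j_{\bar\rho}$ over $\mathcal C$,

$$\mathcal D(\rho^*)\ge j(\bar f)-C\eta. \tag{5.2}$$

By (5.1) and (5.2), every $\rho\in\mathcal B$ that maximizes $\mathcal D$ up to $\eta$ satisfies $\|f_\rho-\bar f\|_H\le C\sqrt\eta$.

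*The cost.* We find such a $\rho$ by (T1). This requires $n^C$ evaluations of $\mathcal D$, each to accuracy $\exp(-n^C)$. The term $j_\rho(f_\rho)$ is evaluated in $n^C$ operations by Lemmas 5.3 and 5.1.

The term $s(\rho)$ is evaluated by another application of (T1), in the Chebyshev coefficients of $P$. Its feasible set lies in a ball of radius $n^C$ and contains a ball of radius $n^{-C}$ about $(P_a+P_b)/2$. A membership test asks whether polynomials of degree $O(n)$ in two variables are nonnegative on a square. Since the number of variables is fixed, this can be decided in $n^C$ operations [21].

Finally, compute $f_\rho$ by Algorithm 5.1 and its image under $\Lambda$ by Lemma 5.1, both to accuracy $c\varepsilon$. Call the result $u_\varepsilon$. The assertion follows from (S1) and the continuity of $G$. ∎
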